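# A short proof of the asymptotic coverage of the Gardes–Maistre interval for extreme quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Gardes and Maistre built a confidence interval for an extreme quantile of a heavy-tailed distribution from the Beta law of a uniform order statistic. They showed that its coverage probability tends to the nominal level, under a second-order condition with negative index and a rate condition on the bias and on the tail-index estimator. We give a short proof of this theorem. The coverage event is rewritten in terms of one random variable, which is compared directly with an exactly uniform one. No central limit theorem and no approximation of Beta quantiles is needed, and the convergence obtained is uniform in the nominal level.

**Keywords:** Extreme quantiles; coverage probability; heavy tails; probability integral transform.

## 1 Introduction

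Consider independent observations $X_1,\dots,X_n$ whose common distribution function $F$ is continuous, and strictly increasing on its support. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics and $Q(u):=F^{\leftarrow}(1-u)$ for the value exceeded with probability $u$. We are interested in $Q(\beta_n)$ when $n\beta_n\to c\in[0,1)$, so that fewer than one observation is expected above it.

The Beta law of uniform order statistics has been used to bracket quantiles since Thompson [9]. Gardes [3] applied it to levels with $n\beta_n\to\infty$. Smaller levels call for extrapolation, which for heavy tails is usually done with the power law of Weissman [10]. Intervals for this setting were studied by Buitendag et al. [2]. Gardes and Maistre [5] combined the Beta law with Weissman's extrapolation, and their main result [5, Theorem 1] is that the resulting interval has the correct asymptotic coverage. More general tails are the subject of the preprint [6], whose text we have not been able to consult.

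The proof in [5] treats each endpoint separately. It locates the Beta quantiles by means of Rényi's representation, transfers the second-order condition from $Q$ to $1-F$, encloses a random threshold between two deterministic ones, and ends with a density estimate from [3]. Another natural route would combine a normal approximation of the Beta quantiles with the asymptotic normality of Weissman's estimator, in the regime where the order statistic dominates. A normality result of this type, under different assumptions, is Theorem 3(i) of Gardes et al. [4].

Our purpose is to show that neither the location of the Beta quantiles nor a limit law for the order statistic is needed. We solve the two coverage inequalities for the Beta quantiles and then apply the Beta distribution function, which removes these quantiles from the problem. What remains is one exact identity and two short estimates.

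The ingredients are classical. Solving Weissman's relation for a probability is the usual device in tail probability estimation [7, Section 4.4], and our identity is a form of the usual logarithmic decomposition of his estimator. Lemma 1 is a weak form of a known consequence of the second-order condition [7, Remark B.3.15]. Lemma 2 is a logarithmic-scale version of the density estimate [3, Lemma 1] used in [5]. Both lemmas are proved here, and our contribution is the way in which they are combined.

Section 2 recalls the interval and states the theorem. Section 3 gives a by-product for an order statistic of fixed rank. The proofs are in the Appendix.

## 2 The confidence interval and its coverage

We work under the two conditions of [5].

**(A.1)** For some $\xi>0$ and $d>0$, one has $u^{\xi}Q(u)\to d$ as $u\to0$.

**(A.2)** For some $\rho<0$ and some function $A$ tending to $0$ at infinity, one has, for all $t>0$,
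$$\lim_{u\to0}\frac{1}{A(1/u)}\left(\frac{Q(tu)}{Q(u)}-t^{-\xi}\right)=t^{-\xi}\,\frac{t^{-\rho}-1}{\rho}.$$

Two textbook facts on regular variation will be used. First, under (A.2), $|A|$ is regularly varying with index $\rho$, that is, $|A(\lambda x)|/|A(x)|\to\lambda^\rho$ as $x\to\infty$ for each $\lambda>0$; see [7, Section 2.3]. Second, Potter's bound [1, Theorem 1.5.6] then provides $x_0$ such that
$$|A(y)|\le 2\,(y/x)^{\rho/2}\,|A(x)|\qquad\text{for all } y\ge x\ge x_0. \tag{1}$$

Given $\alpha_n\in(0,1)$, put $m_n:=\lfloor n\alpha_n\rfloor$ and $V_n:=1-F(X_{n-m_n,n})$. The variables $1-F(X_i)$ are independent and uniform, so $V_n$ has the Beta distribution with parameters $m_n+1$ and $n-m_n$. Let $G_n$ be its distribution function on $\mathbb R$. Then $X_{n-m_n,n}=Q(V_n)$ almost surely, and $G_n(V_n)$ is uniform on $(0,1)$.

**Definition 1** (Gardes and Maistre [5]) *For $\gamma\in(0,1)$, let $q_n^{\pm}:=G_n^{\leftarrow}((1\pm\gamma)/2)$. Given an estimator $\widehat\xi_n$ of $\xi$, set*
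$$I(\gamma,\beta_n,\widehat\xi_n):=\left[X_{n-m_n,n}\left(\frac{q_n^-}{\beta_n}\right)^{\widehat\xi_n},\ X_{n-m_n,n}\left(\frac{q_n^+}{\beta_n}\right)^{\widehat\xi_n}\right].$$

The proof is based on the variable
$$T_n:=\beta_n\left(\frac{Q(\beta_n)}{Q(V_n)}\right)^{1/\widehat\xi_n}, \tag{2}$$
which does not depend on $\gamma$. Up to positivity conditions, the interval covers $Q(\beta_n)$ exactly when $G_n(T_n)$ lies between $(1-\gamma)/2$ and $(1+\gamma)/2$. For a Pareto distribution with known index, $T_n=V_n$ and the coverage is exactly $\gamma$. In general, it is enough to show that $G_n(T_n)-G_n(V_n)$ tends to $0$ in probability.

**Theorem 1** *Suppose that (A.1) and (A.2) are satisfied. Let $\alpha_n,\beta_n\in(0,1)$ be such that $\alpha_n\to0$, $n\alpha_n\to\infty$ and $n\beta_n\to c\in[0,1)$. Let $\widehat\xi_n-\xi=\mathcal O_{\mathbb P}(\sigma_n)$ for a positive sequence $\sigma_n\to0$. If*
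$$(n\alpha_n)^{1/2}\max\left(|A(1/\alpha_n)|\,;\ \sigma_n\ln(\alpha_n/\beta_n)\right)\to0, \tag{3}$$
*then*
$$\sup_{\gamma\in(0,1)}\left|\mathbb P\left(I(\gamma,\beta_n,\widehat\xi_n)\ni Q(\beta_n)\right)-\gamma\right|\to0. \tag{4}$$

This contains [5, Theorem 1]. There $\gamma$ is fixed and $\sigma_n^{-1}(\widehat\xi_n-\xi)/\xi$ is assumed to converge in distribution, which implies our $\mathcal O_{\mathbb P}$ condition. Nothing is assumed about the dependence between $\widehat\xi_n$ and $X_{n-m_n,n}$.

Condition (3) is printed in [5] with $A$ in place of $|A|$. The proof given there uses the absolute value, and the example at the end of the Appendix shows that the statement is false without it.

## 3 An order statistic of fixed rank

In the simulation tables of [5], $n\alpha_n$ equals $3$ or $4$, so it is natural to ask what happens when $m_n$ does not grow. Fixed-rank asymptotics have a long history; see Weissman [10] and Müller and Wang [8]. Since our argument does not rely on normality, it applies to this case too, and (A.2) can then be dropped.

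**Proposition 1** *Suppose that (A.1) is satisfied, that $m_n=m$ is a fixed nonnegative integer, and that $\beta_n\in(0,1)$ with $n\beta_n\to c\in[0,1)$. If $(\widehat\xi_n-\xi)(1+|\ln(n\beta_n)|)\to0$ in probability, then (4) holds.*

When $c>0$, any consistent estimator of $\xi$ meets this requirement.

## Appendix - Proofs and additional results

### Preliminary results

Wherever $Q(u)>0$, put $h(u):=\ln(u^\xi Q(u)/d)$. Condition (A.1) says that $h(u)\to0$ as $u\to0$.

**Lemma 1** *Under (A.1) and (A.2), $\sup_{0<u\le v}|h(u)|=\mathcal O(|A(1/v)|)$ as $v\to0$.*

**Proof** – By (A.2) with $t=1/2$, there is a constant $C$ such that, for small $u$,
$$|h(u/2)-h(u)|=\left|\ln\frac{Q(u/2)}{2^{\xi}Q(u)}\right|\le C\,|A(1/u)|.$$
Since $h(u/2^j)\to0$ as $j\to\infty$, telescoping and (1) give, for small $v$ and all $u\le v$,
$$|h(u)|\le C\sum_{j\ge0}|A(2^j/u)|\le 2C\,|A(1/v)|\sum_{j\ge0}2^{j\rho/2}.$$
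The last series converges because $\rho<0$. ■

**Lemma 2** *If $\alpha_n\to0$ and $n\alpha_n\to\infty$, then for large $n$ and all $x,y>0$,*
$$|G_n(x)-G_n(y)|\le(n\alpha_n)^{1/2}\,|\ln(x/y)|.$$

**Proof** – Let $k=m_n+1\sim n\alpha_n$. For $0<x<1$,
$$xG_n'(x)=k\binom nk x^k(1-x)^{n-k}. \tag{5}$$
This is largest at $x=k/n$, where by Stirling's formula it is equivalent to $(k/2\pi)^{1/2}$. Hence, for large $n$, $G_n'(x)\le(n\alpha_n)^{1/2}/x$ on $(0,1)$. As $G_n$ is constant on $[1,\infty)$, integration gives the result. ■

### Proofs of the main results

**Proof of Theorem 1** – The variable $V_n$ has mean $(m_n+1)/(n+1)\sim\alpha_n$ and variance at most $(m_n+1)/(n+1)^2=o(\alpha_n^2)$. Thus $V_n/\alpha_n\to1$ in probability. Since $\beta_n/\alpha_n\to0$ and $\widehat\xi_n$ is consistent, the event
$$E_n:=\{\beta_n\le V_n\le2\alpha_n,\ \widehat\xi_n\ge\xi/2\}$$
has probability tending to $1$. Take $n$ so large that $Q>0$ on $(0,2\alpha_n]$. Then $T_n$ in (2) is well defined on $E_n$.

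Let $J_\gamma:=[(1-\gamma)/2,(1+\gamma)/2]$. On $E_n$, solving the two coverage inequalities for $q_n^\pm$ gives
$$Q(\beta_n)\in I(\gamma,\beta_n,\widehat\xi_n)\iff q_n^-\le T_n\le q_n^+\iff G_n(T_n)\in J_\gamma. \tag{6}$$
Substituting $Q(u)=d\,u^{-\xi}e^{h(u)}$ in (2) gives the identity
$$\widehat\xi_n\ln(T_n/V_n)=(\xi-\widehat\xi_n)\ln(V_n/\beta_n)+h(\beta_n)-h(V_n). \tag{7}$$
Therefore, on $E_n$,
$$\frac\xi2\,|\ln(T_n/V_n)|\le|\widehat\xi_n-\xi|\ln(2\alpha_n/\beta_n)+2\sup_{0<u\le2\alpha_n}|h(u)|.$$
The first term on the right is $\mathcal O_{\mathbb P}(\sigma_n\ln(\alpha_n/\beta_n))$. The second is $\mathcal O(|A(1/\alpha_n)|)$, by Lemma 1 and the regular variation of $|A|$. By (3), their sum is $o_{\mathbb P}((n\alpha_n)^{-1/2})$. Lemma 2 now shows that, for every $\varepsilon>0$,
$$\mathbb P\left(E_n\cap\{|G_n(T_n)-G_n(V_n)|\le\varepsilon\}\right)\to1. \tag{8}$$

On the event in (8), the statements $G_n(T_n)\in J_\gamma$ and $G_n(V_n)\in J_\gamma$ can disagree only if $G_n(V_n)$ is within $\varepsilon$ of an endpoint of $J_\gamma$. Since $G_n(V_n)$ is uniform, this has probability at most $4\varepsilon$, and $\mathbb P(G_n(V_n)\in J_\gamma)=\gamma$. By (6), the supremum in (4) is at most $4\varepsilon+o(1)$. Letting $\varepsilon\to0$ ends the proof. ■

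### Additional results

Nothing below is needed for Theorem 1.

**Proof of Proposition 1** – For $x>0$, the Poisson limit of the binomial law gives
$$\mathbb P(nV_n>x)\to e^{-x}\sum_{j=0}^m \frac{x^j}{j!}.$$
So $nV_n$ has a Gamma limit, $\ln(nV_n)=\mathcal O_{\mathbb P}(1)$, and $V_n\to0$ in probability. The event $E_n:=\{Q(V_n)>0,\ \widehat\xi_n\ge\xi/2\}$ thus has probability tending to $1$, and (6) and (7) hold on it for large $n$.

Since $\ln(V_n/\beta_n)=\ln(nV_n)-\ln(n\beta_n)$ and $h$ tends to $0$ at $0$, the right-hand side of (7) is $o_{\mathbb P}(1)$. In (5), the factor multiplying $k=m+1$ is a binomial probability, so $|G_n(x)-G_n(y)|\le(m+1)|\ln(x/y)|$ for all $x,y>0$. This gives (8), and the last paragraph of the preceding proof applies unchanged. ■

**The absolute value in (3) is needed** – Take $Q(u)=1+1/u$. Then (A.1) and (A.2) hold with $\xi=d=1$, $\rho=-1$ and $A(x)=-1/x$, and $h(u)=\ln(1+u)$. The estimator $\widehat\xi_n=n^{-1}\sum_{i=1}^n\ln(X_i-1)$ is a mean of standard exponential variables, so it is asymptotically normal with $\sigma_n=n^{-1/2}$. Let $\alpha_n=n^{-1/4}$ and $\beta_n=1/(2n)$. Since $A<0$, condition (3) without the absolute value reduces to $n^{-1/8}\ln n\to0$, which is true.

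By Chebyshev's inequality, $\ln(V_n/\alpha_n)=\mathcal O_{\mathbb P}(n^{-3/8})$. Hence the quantile $q_n^-$ of $V_n$ satisfies $\ln(q_n^-/\alpha_n)=\mathcal O(n^{-3/8})$ for fixed $\gamma$. On the other hand, (7) gives $\ln(T_n/V_n)=-n^{-1/4}(1+o_{\mathbb P}(1))$. So $T_n<q_n^-$ with probability tending to $1$, and by (6) the coverage probability tends to $0$. ■
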